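# HOW OFTEN DOES MODIFIED CLEAN DO L₁-DENOISING? LARGE SAMPLE BOUNDS FOR GAUSSIAN DESIGNS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

STM-CLEAN is a soft-thresholded version of the CLEAN algorithm. Simulations with Gaussian regressors have suggested that it converges to the $l_1$-denoising (LASSO) solution. We study the probability of this event with Gaussian regressors and noise, when the sample size $n$ exceeds a fixed power of the problem parameters. We condition on the LASSO selecting a given set of $s$ variables that includes the true ones. Then STM-CLEAN comes within $n^{-3/4}$ of the solution with probability $(1+o(1))2^{1-s}$. For a bounded signal and threshold, it reaches the solution exactly with probability at least $(2s)^{-O(s)}$. So the exponent of the success probability is determined up to a factor $\log s$.

*Index Terms*: CLEAN, LASSO, relaxation method, random design.

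## 1. INTRODUCTION

CLEAN [1] fits a regression by repeatedly adjusting the coefficient most correlated with the residual. Solo [2] connected it with $l_1$-denoising [3] and proposed STM-CLEAN, which soft thresholds each step. He proved that the $l_1$-penalized criterion decreases. He left open whether the iterates reach its minimizer, remarking that his simulations with Gaussian regressors suggested so.

Convergence to the minimizer cannot hold for all data. STM-CLEAN is an instance of the relaxation method [4],[5], which finds a point of a polyhedron but not usually the nearest one. On the other hand, a standard monotonicity argument gives convergence when the iteration stays on the $s$ selected columns and these, with their signs, are pairwise negatively correlated. For a Gaussian design that sign pattern has probability about $2^{-s(s-1)/2}$. Neither fact says how often the algorithm succeeds, and we know of no earlier estimate.

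We work in the Gaussian model of [2], under the sample size condition (2.2) below and conditionally on a support of size $s$ that contains the true one. We show that success has probability at most $(1+o(1))2^{1-s}$, and we find the leading term of the error. For $s=1,2,3$ the limiting success probabilities are $1,\frac12,\frac18$, exactly those of the monotonicity argument. This pattern is misleading. For a bounded signal and threshold we construct a set of successful instances of probability at least $(2s)^{-O(s)}$.

Section 2 sets up the model. Section 3 reduces the algorithm to a simpler iteration and reviews related work. Section 4 has the main results. Section 5 explains why the simulations showed no failures, and section 6 concludes.

## 2. GAUSSIAN REGRESSION

Let $X$ be an $n\times p$ matrix of independent standard Gaussians whose columns $x_u$ are then centred and scaled to unit length. Let $y=Xb^o+\epsilon$, where $b^o$ is fixed and $\epsilon$ is independent standard Gaussian noise, also centred. Put $m=n-1$. We may regard the $x_u$ as independent uniform unit vectors in $\mathbb R^m$, with $\epsilon\sim N(0,I_m)$.

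For $h>0$ the criterion is $J(b)=\frac12\|y-Xb\|^2+h\|b\|_1$. With $\gamma=X^T(y-Xb)$, a vector $b$ minimizes $J$ exactly when
$$\gamma_u=h\,\mathrm{sgn}(b_u)\ \text{ if } b_u\ne0,\qquad |\gamma_u|\le h\ \text{ if } b_u=0. \tag{2.1}$$

Fix a set $S$ of $s\ge1$ indices containing the support of $b^o$. Let $E$ be the event that $J$ has a minimizer $b_*$ with support $S$, and write $P_E$ for probability given $E$.

Let $\beta$ minimize $J$ among vectors supported on $S$, with residual $e_*$. Then $E$ says that $\beta_u\neq0$ on $S$ and $|x_v^Te_*|\le h$ off $S$. The columns off $S$ are independent of $e_*$. So on $E$ these inequalities are almost surely strict, and $b_*=\beta$ is the only minimizer.

**Throughout we assume**
$$n\ge N^{C_0},\qquad N=\max\{2,\ s,\ H,\ 1/h,\ pe^{-h^2/4}\},\qquad H=1+h+\|b^o\|_\infty, \tag{2.2}$$
where $C_0$ is a sufficiently large absolute constant. For fixed $h$ and bounded $b^o$, it is enough that $n$ exceed a polynomial in $p$. For $h=2\sqrt{\log p}$ and $\|b^o\|_\infty=O(h)$, a polynomial in $s$ and $\log p$ is enough, so $p\gg n$ is allowed.

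Below, $c,C$ are positive absolute constants and $o(1)$ means $O(n^{-c})$. By (2.2), any fixed power of $N$ that occurs is at most $m^{0.001}$.

For distinct $u,v\in S$ put
$$\sigma_u=\mathrm{sgn}(\beta_u),\qquad d_u=|\beta_u|,\qquad W_{uv}=-\sqrt m\,\sigma_u\sigma_v\,x_u^Tx_v,\qquad W_{uu}=0 .$$
We compare $(W,d)$ with a product law $P_0$. Under $P_0$ the $W_{uv}$, $u<v$, and the $d_u$ are all independent. The $W_{uv}$ are standard Gaussian. With $\phi$ the standard Gaussian density, $d_u$ has density proportional to
$$\phi(t+h-b^o_u)+\phi(t+h+b^o_u),\qquad t>0 .$$
The normalizing constant is at most 1, so the density of $d_u$ is at least $\phi(H)$ on $(0,1]$. It is at most $CH$ everywhere, by the Mills ratio bound.

We also need a regularity event and a margin event:
$$\mathcal G=\Big\{\max_{1\le u<v\le p}|x_u^Tx_v|\le m^{-0.4},\ \ \|\beta\|_\infty\le m^{0.01}\Big\},$$
$$\mathcal M=\big\{|x_v^Te_*|\le h-m^{-1/4}\ \text{ for all } v\notin S\big\}.$$

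**Lemma 1.** Let $\eta=\exp(-m^{0.01})$. Then $P_E(\mathcal G^c)=O(\eta)$. Uniformly over Borel sets $F$, both $P_E((W,d)\in F)$ and $P_E(\{(W,d)\in F\}\cap\mathcal M)$ equal
$$(1+o(1))P_0(F)+O(\eta).$$

*Proof.* Call a probability negligible if it is $O(\exp(-m^{0.015}))$. Put $G=X_S^TX_S$ and $\nu=X_S^T\epsilon$.

We have $P(|x_u^Tx_v|>t)\le2e^{-mt^2/2}$ and $\log p\le N^2$. So the first condition in $\mathcal G$ fails with negligible probability. When it holds, $\beta-b^o_S=G^{-1}(\nu-X_S^Te_*)$ gives $\|\beta\|_\infty\le2H+2\|\nu\|_\infty$. The entries of $\nu$ are standard Gaussian, so $P(\mathcal G^c)$ is negligible.

The part of $e_*$ orthogonal to the columns in $S$ has squared length distributed as $\chi^2_{m-s}$. On $\mathcal G$ the other part has squared length at most $2sh^2$. Hence, apart from a negligible event,
$$\|e_*\|^2=m(1+O(m^{-0.3})). \tag{2.3}$$

Let $\psi(t)$ be the probability that one coordinate of a uniform unit vector has modulus at most $t/\sqrt m$. Its derivative is proportional to $(1-t^2/m)^{(m-3)/2}$. So $\psi'(t)\le Ce^{-t^2/3}$ and $\psi(h)\ge c/N$.

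Given $X_S$ and $\epsilon$, the inequalities off $S$ hold with probability $\psi(t)^{p-s}$. With or without the margin, (2.3) gives $|t-h|\le3m^{-1/4}$. Therefore
$$p\,|\psi(t)-\psi(h)|/\psi(h)\le CN\,pe^{-h^2/4}\,m^{-1/4}=o(1).$$
In both cases the probability is thus $(1+o(1))\psi(h)^{p-s}$. Also $-\log\psi\le(1-\psi)/\psi$ gives $\psi(h)^{p-s}\ge e^{-CN^2}$.

When $\beta$ has support $S$, (2.1) gives $\nu=G(\beta-b^o_S)+h\sigma$. Given $X_S$ we have $\nu\sim N(0,G)$. So on each orthant the conditional density of $\beta$ is
$$(2\pi)^{-s/2}(\det G)^{1/2}e^{-\nu^TG^{-1}\nu/2}=(1+o(1))\prod_{u\in S}\phi(\beta_u-b^o_u+h\sigma_u),$$
uniformly over the values of $(G,\beta)$ allowed by $\mathcal G$.

The off-diagonal entries of $G$ have joint density proportional to $(\det G)^{(m-s-1)/2}$ [6, ch. 5]. On the same range,
$$\tfrac{m-s-1}{2}\log\det G=-\tfrac m2\sum_{u<v}G_{uv}^2+O(s^3m^{-0.2}).$$
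This range has probability $1-o(1)$ under both the true law and the independent $N(0,1/m)$ law. So the two densities agree there up to a factor $1+o(1)$. The complement of the range is also negligible under $P_0$.

Now multiply the three factors and sum over $\sigma$. With or without $\mathcal M$, we get
$$P((W,d)\in F,\ E)=(1+o(1))\,Q\,P_0(F)+O(e^{-m^{0.015}}),$$
where $Q=\psi(h)^{p-s}\prod_{u\in S}P(|N(b^o_u,1)|>h)\ge\exp(-N^C)$. In particular $P(E)=(1+o(1))Q$. Dividing by $P(E)$ proves all the claims. ∎

## 3. STM-CLEAN & RELATED ALGORITHMS

### 3.1. STM-CLEAN

Start from $b^{(0)}=0$. At step $k$ let $e^{(k)}=y-Xb^{(k)}$ and $\gamma^{(k)}=X^Te^{(k)}$. Choose $u$ maximizing $|\gamma_u^{(k)}|$, with any rule for ties, and put $R_k=(|\gamma_u^{(k)}|-h)^+$. Add $\mathrm{sgn}(\gamma^{(k)}_u)R_k$ to coefficient $u$. If $R_k>0$ we call this a *visit* to $u$. A visit leaves $|\gamma_u|=h$.

As in [2], $\|e^{(k+1)}\|^2=\|e^{(k)}\|^2-R_k^2-2hR_k$. So $\sum R_k$ is finite, and $b^{(k)}$ has a limit $b^\infty$ with $\|\gamma^\infty\|_\infty\le h$. Since $\|y\|^2-\|e^\infty\|^2=2(\gamma^\infty)^Tb^\infty+\|Xb^\infty\|^2$, we also get
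$$\sum_kR_k\le\|b^\infty\|_1+\|b^\infty\|_1^2/(2h). \tag{3.1}$$

### 3.2. THE REDUCED ITERATION

Work on $E\cap\mathcal G$. Put $A=W/\sqrt m$, and let $D_u=\sigma_u(b_{*u}-b_u^{(k)})$ be the part of coefficient $u\in S$ still to be fitted. While $b^{(k)}$ is supported on $S$, (2.1) gives
$$\sigma_u\gamma_u^{(k)}=h+r_u,\qquad r=D-AD .$$
This leads to the *reduced iteration*, started at $D=d$:
$$\text{choose } u \text{ maximizing } r_u;\quad\text{if } r_u>0,\text{ replace } D_u \text{ by } (AD)_u. \tag{3.2}$$
No $D_u$ ever increases under (3.2), so an overshoot $D_u<0$ is permanent.

Put $\mu=sm^{-0.4}$ and $\kappa=\mu m^{0.01}$. Then $\kappa\le m^{-0.38}$ and $\mu\kappa\le m^{-0.78}$.

**Lemma 2.** On $E\cap\mathcal G$, STM-CLEAN follows (3.2) until the first time that $\max_u r_u\le\kappa$. On $E\cap\mathcal G\cap\mathcal M$ it follows (3.2) forever.

*Proof.* The absolute row sums of $A$ are at most $\mu<1$. So along (3.2) we have $\|D\|_\infty\le\|d\|_\infty$ and $\|AD\|_\infty\le\kappa$. An unvisited index has $D_u=d_u$, and a visited one has $|D_u|\le\kappa$. Hence $r_u\ge-2\kappa>-h$, and so $|\gamma_u|-h=r_u$ on $S$.

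Off $S$ we have $|\gamma_v|\le|x_v^Te_*|+\kappa$. This is at most $h+\kappa$, and it is less than $h$ on $\mathcal M$. Induction on $k$ finishes the proof. ∎

### 3.3. RELATED ALGORITHMS

The LASSO residual is the projection of $y$ onto $\{e:\|X^Te\|_\infty\le h\}$. STM-CLEAN projects the current residual onto the most violated constraint. This is the relaxation method of [4],[5], reviewed in [7]. Reaching the nearest point in general needs Dykstra's correction, which for this problem amounts to coordinate descent on $J$ [8]. When the relevant correlations are nonpositive the iterates are monotone and no correction is needed. That idea is familiar from $l_1$-regularized PageRank [9], and we use it in Theorem 2.

Conditions under which stagewise regression with infinitesimal steps gives the LASSO are in [10],[11]. An example separating boosting from the LASSO is in [12], and the sharp worst-case rate exponent of matching pursuit, which is CLEAN with unit gain, is in [13]. These are deterministic results about other step rules.

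## 4. THE PROBABILITY OF L₁-DENOISING

### 4.1. OVERSHOOT

For $u\in S$ put
$$\zeta_u=-\sum_{v:\,d_v<d_u}W_{uv}d_v,\qquad \tau_u^2=\sum_{v:\,d_v<d_u}d_v^2 .$$
Different $\zeta_u$ use different entries of $W$. So under $P_0$, given $d$, they are independent $N(0,\tau_u^2)$ variables.

**Theorem 1.** Assume the model of section 2 and (2.2).

(i) With $P_E$-probability $1-o(1)$, the limit $b^\infty$ has support $S$, and for every $u\in S$,
$$\mathrm{sgn}(b^\infty_u)=\mathrm{sgn}(\gamma_u^\infty)=\sigma_u,\qquad \sqrt n\,\big(|b_u^\infty|-|b_{*u}|\big)=\zeta_u^++O(n^{-1/4}).$$

(ii) $P_E\big(\|b^\infty-b_*\|_1\le n^{-3/4}\big)=(1+o(1))\,2^{1-s}$. In particular
$$P_E(b^\infty=b_*)\le(1+o(1))\,2^{1-s}.$$

*Proof.* Let $g=m^{-0.1}$. Call $u$ *separated* if $d_u$ is more than $g$ away from 0 and from every other $d_v$. Let $K$ be the number of indices that are not separated.

Under $P_0$, expose the $d_u$ one at a time. Call a value close if it falls within $g$ of 0 or of an earlier value. This has conditional probability at most $CHsg$. The values that are not close are more than $g$ apart, so each close value is within $g$ of at most two of them. Thus $K$ is at most three times the number of close values, and
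$$\mathbb E_0\,2^K\le(1+7CHsg)^s=1+o(1). \tag{4.1}$$
In particular $P_0(K>0)=o(1)$.

Now work on $E\cap\mathcal G$. While some separated index is unvisited, $\max r_v\ge g-\kappa>\kappa$, so Lemma 2 applies. Since $R_k\to0$, every separated index is eventually visited.

An unvisited $v$ has $|r_v-d_v|\le\kappa$. Hence, at the first visit to a separated $u$, the other unvisited indices are exactly those with $d_v<d_u$. The visited ones have $|D_v|\le\kappa$. So the value $D_u'$ left by this visit satisfies
$$|D'_u+\zeta_u/\sqrt m|\le\mu\kappa. \tag{4.2}$$

For (i), assume also $K=0$ and $\mathcal M$. By Lemma 1 and (4.1), all this has probability $1-o(1)$. Visited indices have $r_v\le2\kappa<g-\kappa$, so every index is visited once before any is visited twice. From then on $\|D\|_\infty\le\kappa$ and $\|AD\|_\infty\le\mu\kappa$.

If $u$ is visited again, then $|D_u^\infty|\le\mu\kappa$ and $D_u'\ge D_u^\infty$. If it is not, then $D_u^\infty=D'_u$, and $r_u^\infty\le0$ gives $D_u'\le\mu\kappa$. In both cases (4.2) yields
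$$|D_u^\infty+\zeta_u^+/\sqrt m|\le3\mu\kappa. \tag{4.3}$$
Also $\sigma_ub_u^\infty\ge g-\kappa>0$ and $\sigma_u\gamma_u^\infty\ge h-2\kappa>0$. This proves (i).

For the lower bound in (ii), note that exactly one $\zeta_u$ vanishes identically. So the event that $K=0$ and all $\zeta_u\le0$ has $P_0$-probability $(1-o(1))2^{1-s}$. On this event and $\mathcal G\cap\mathcal M$, (4.3) gives $\|b^\infty-b_*\|_1\le3s\mu\kappa\le n^{-3/4}$. Now apply Lemma 1, noting that $2^s\eta=o(1)$.

For the upper bound we do not assume $\mathcal M$. Suppose that $\mathcal G$ holds and $\|b^\infty-b_*\|_1\le n^{-3/4}$. Then (3.1) gives $\sum R_k\le m^{0.03}$. Between successive visits to any column, its $\gamma_u$ therefore moves by at most $m^{-0.37}<h$. So all steps on that column have the same sign, and no overshoot is ever reduced. By (4.2),
$$\zeta_u\le2m^{-1/4}\quad\text{for every separated } u. \tag{4.4}$$
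Every separated index, except possibly the one with the smallest $d_u$, has $\tau_u\ge g$. So, given $d$, the $P_0$-probability of (4.4) is at most
$$\big(\tfrac12+m^{-0.15}\big)^{s-K-1}\le(1+o(1))\,2^{1-s}\,2^K .$$
The bound now follows from (4.1) and Lemma 1. ∎

### 4.2. THREE OR FEWER VARIABLES

Exact success requires that there be no overshoot at any later visit either. For small $s$ this leaves only the monotone case.

**Theorem 2.** In the model of section 2, under (2.2),
$$P_E(b^\infty=b_*)\ge(1-o(1))\,2^{-s(s-1)/2}.$$
If $s\le3$ and $p,h,b^o,S$ are fixed, this probability tends to $2^{-s(s-1)/2}$ as $n\to\infty$.

*Proof.* If $W\ge0$ entrywise, then (3.2) keeps $D\ge0$. On $\mathcal G\cap\mathcal M$ the limit satisfies $0\le D^\infty\le AD^\infty$, so $D^\infty=0$. Lemma 1 gives the lower bound. Theorem 1 then settles $s\le2$.

Let $s=3$, and fix $(W,d)$ with some entry of $W$ negative. Label the indices top, middle and bottom by decreasing $D$, writing $1,2,3$ for short. For large $m$ a round of (3.2) visits the top and then the middle. To leading order it sets
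$$\sqrt m\,D_1^{\rm new}=W_{12}D_2+W_{13}D_3,\qquad \sqrt m\,D_2^{\rm new}=W_{23}D_3 .$$
The old bottom becomes the new top.

For almost every $(W,d)$ these linear maps are invertible and never produce a tie or a zero. So, for large $m$, they describe any fixed number of rounds up to the first negative value.

Suppose they never produce a negative value. Then $W_{23}>0$ in every round. Also $W_{12}>0$, since it is the next round's $W_{23}$. So the negative entry $w$ always joins top and bottom, and the middle index never changes. Let $a,a'>0$ be the other two entries. Up to scale, two rounds multiply $(D_2,D_3)^T$ by
$$\begin{pmatrix}0&a'\\a&w\end{pmatrix}\begin{pmatrix}0&a\\a'&w\end{pmatrix}=\begin{pmatrix}a'^2&a'w\\a'w&a^2+w^2\end{pmatrix}.$$
This matrix is positive definite with negative off-diagonal entries, so its leading eigenvector has mixed signs. Almost every starting vector therefore leaves the positive quadrant, a contradiction.

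Thus almost every such $(W,d)$ overshoots for all large $m$. Dominated convergence and Lemmas 1 and 2 finish the proof. ∎

### 4.3. MANY VARIABLES

For large $s$ the monotone case accounts for a vanishing share of the successes, when $H$ is bounded.

**Theorem 3.** In the model of section 2, under (2.2),
$$P_E(b^\infty=b_*)\ge(2s)^{-Cs}e^{-sH^2/2}.$$

*Remark.* With Theorem 1 this gives
$$(s-1)\log2-o(1)\ \le\ -\log P_E(b^\infty=b_*)\ \le\ Cs\log(2s)+sH^2/2 .$$
The proof builds a stable cycle of (3.2) that needs only $O(s)$ precise conditions on $W$. Each index is fed by those with smaller $D$. The smallest has nothing below it, so two indices take turns in that position.

*Proof.* Theorem 2 covers $s\le4$, so let $s\ge5$. Label $S$ as $\{0,0',1,\dots,s-2\}$.

*Step 1: a template.* Put $f_k=k+5$ for $0\le k\le s-2$. Define a matrix $\bar T$ on these indices as follows. Rows $0$ to $3$ vanish outside the leading block
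$$T_0=\begin{pmatrix}1/5&6/5&0&-2/5\\6/5&0&0&0\\0&7/6&0&0\\-2/5&1/3&8/7&0\end{pmatrix}.$$
For $k\ge4$ the only nonzero entries of row $k$ are
$$\bar T_{kv}=\frac{f_k}{f_1+\dots+f_{k-1}}=\frac{2(k+5)}{(k-1)(k+10)}\le\frac4{f_k},\qquad1\le v<k. \tag{4.5}$$
Then $\bar Tf=f$, and row 0 of $\bar T$ equals column 0. Direct calculation gives
$$\det(tI-T_0)=(t-1)(t+\tfrac45)(t^2-\tfrac45). \tag{4.6}$$

Put $\Lambda=16\sqrt s$. Define a symmetric matrix $\bar W$ on $S$, with zero diagonal, by
$$\bar W_{00'}=\Lambda\bar T_{00},\qquad\bar W_{k0}=\bar W_{k0'}=\Lambda\bar T_{k0}\ \ (k\ge1),\qquad\bar W_{kv}=\Lambda\bar T_{kv}\ \ (1\le v<k).$$
By (4.5), the sum of its squared entries over unordered pairs satisfies $|\bar W|^2\le Cs\log s$.

*Step 2: a set around the template.* Let $\theta=s^{-C_2}$, with the absolute constant $C_2$ fixed in Step 4. Let $\mathcal Z$ consist of the symmetric matrices $Z$ with zero diagonal such that:

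(a) $|Z_{uv}|\le\theta$ for every pair meeting $\{0,0'\}$ and every pair inside $\{1,2,3\}$;

(b) $\big|\sum_{1\le v<k}Z_{kv}f_v\big|\le\theta$ for every $k\ge4$;

(c) the matrix with entries $Z_{kv}(f_v/f_k)^8$ for $k\ge4$, $1\le v<k$, and zeros elsewhere, has spectral norm at most $4\sqrt s$.

An $s\times s$ matrix of independent centred Gaussians with variances at most 1 has expected spectral norm at most $2\sqrt s$. For unit variances see [14]; the general case follows by Jensen's inequality. So under $P_0$ the matrix $W$ satisfies (c) with probability at least $\frac12$.

Conditions (a) and (b) define at most $3s$ symmetric slabs. Each bounds a Gaussian variable with standard deviation at most $s^2$, so each has probability at least $\theta/(2s^2)$.

The Gaussian correlation inequality [15] says that the centred Gaussian measure of an intersection of symmetric convex sets is at least the product of their measures. Hence $P_0(W\in\mathcal Z)\ge\frac12(\theta/2s^2)^{3s}$. Since $\mathcal Z$ is symmetric,
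$$P_0(W-\bar W\in\mathcal Z)=e^{-|\bar W|^2/2}\,\mathbb E_0\big[1_{\mathcal Z}(W)\cosh\langle W,\bar W\rangle\big]\ge s^{-Cs}\theta^{3s}. \tag{4.7}$$

*Step 3: stability.* Fix $W=\bar W+Z$ with $Z\in\mathcal Z$. Form $T$ from $\bar T$ by adding $Z_{kv}/\Lambda$ to each entry with $k\ge4$, $1\le v<k$. Then adjust the entries $T_{k0}$, $k\ge4$, so that $Tf=f$. By (b), each adjustment is at most $\theta$. We have
$$T=\begin{pmatrix}T_0&0\\U&B\end{pmatrix},$$
and by (c) all entries of $T$ and of $W/\Lambda$ have modulus at most $s^8$.

Consider the matrix with entries $B_{kv}(f_v/f_k)^8$, which is diagonally similar to $B$. By (4.5) and comparison with integrals, its template part has row sums at most $4/9$ and column sums at most $4/8$. That part therefore has spectral norm at most $\frac12$. By (c), the remainder has norm at most $4\sqrt s/\Lambda=\frac14$. So
$$\|B^j\|\le s^8(3/4)^j,\qquad j\ge0 .$$

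Let $\pi$ be the left eigenvector of $T_0$ for the eigenvalue 1, padded with zeros and scaled so that $\pi^Tf=1$. Then $\pi^TT=\pi^T$. By (4.6), the other eigenvalues of $T_0$ have modulus below $0.9$. The lower left block of $T^j$ is $\sum_{i<j}B^{j-1-i}UT_0^i$. Hence there is an absolute constant $C_1$, not depending on $\theta$, such that
$$\|T^jw\|_\infty\le s^{C_1}(0.9)^j\|w\|_\infty\qquad\text{whenever }\pi^Tw=0 .$$
For such $w$ put $\|w\|_T=\sup_{j\ge0}(0.9)^{-j}\|T^jw\|_\infty$. Then
$$\|w\|_\infty\le\|w\|_T\le s^{C_1}\|w\|_\infty,\qquad\|Tw\|_T\le0.9\,\|w\|_T. \tag{4.8}$$

*Step 4: the cycle.* Call one of $0,0'$ the top and the other the bottom. Write $z=(D_{\rm bottom},D_1,\dots,D_{s-2})$. Say that $D$ is *good at scale* $a>0$ if
$$z=a(f+w),\qquad\pi^Tw=0,\qquad\|w\|_T\le\tfrac14,\qquad D_{\rm top}\ge(s+4)a .$$
The entries of $z$ then increase in steps of at least $a/2$, and they lie between $4a$ and $(s+3.25)a$.

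Put $\lambda=\Lambda/\sqrt m$. The absolute row sums of $A$ are at most $\mu'=s^9\lambda$. Taking $C_0$ large in terms of $C_2$, we have $s^{18}\lambda\le\theta$. In particular $\mu'(s+4)<\frac14$.

Suppose $D$ is good at scale $a$. For every other index $u$,
$$r_{\rm top}-r_u\ge(1-2\mu')D_{\rm top}-(s+3.25)a>0 .$$
So the top is visited first. From then on $\|D\|_\infty\le\|z\|_\infty$. Every entry of $AD$, and every newly visited entry of $D$, has modulus at most $\mu'\|z\|_\infty<a/4$. So the next visits are to $s-2,s-3,\dots,1$, in that order, each with $r_u>0$.

Let $z'$ list the resulting values at the old top and at $1,\dots,s-2$. The visit to the top uses row 0 of $\lambda T$, and the visit to $k$ uses row $k$, with two errors. First, the coefficients differ from those of $\lambda T$ by at most $2\theta\lambda$ each, by (a) and the adjustment in Step 3. Second, the entries already visited in this round contribute at most $\mu'^2\|z\|_\infty\le\theta\lambda\|z\|_\infty$. Thus
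$$z'=\lambda a\,(f+Tw+\xi),\qquad\|\xi\|_\infty\le6s^2\theta .$$

Write $\xi=\delta f+\xi'$ with $\delta=\pi^T\xi$. Then $|\delta|\le Cs^2\theta$, and (4.8) gives $\|\xi'\|_T\le Cs^{C_1+3}\theta$. Fix $C_2$ so that both bounds are at most $1/(100s)$. Then $z'=a'(f+w')$, where $\pi^Tw'=0$ and
$$a'=\lambda a(1+\delta),\qquad\|w'\|_T\le\frac{0.225+0.01}{0.99}<\frac14 .$$
The old bottom has not been visited, and its value is at least $4a\ge(s+4)a'$. So, with $0$ and $0'$ exchanged, $D$ is good at scale $a'\le a/2$. By induction, the reduced iteration takes any good $D$ to 0.

*Step 5: the start.* Put $a_0=1/(s+6)$. Suppose that
$$|d_k/a_0-f_k|\le\theta\quad(0\le k\le s-2),\qquad s+5\le d_{0'}/a_0\le s+6 .$$
The decomposition just used shows that $d$ is good, with top $0'$. This box lies in $(0,1]^s$, so its $P_0$-probability is at least $(a_0\theta\phi(H))^s$.

By independence and (4.7), the reduced iteration converges to 0 on a set of $P_0$-probability at least $(2s)^{-Cs}e^{-sH^2/2}$. By (2.2), $\eta$ is $o(1)$ times this quantity. Lemmas 1 and 2 transfer the bound to STM-CLEAN. ∎

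## 5. THE SIMULATIONS REVISITED

The experiment in [2] recorded final values of $J$ and counted the indices with $\mathrm{sgn}(\gamma_u)\ne\mathrm{sgn}(b_u)$. It found no such index. By Theorem 1(i), that test is passed with probability $1-o(1)$, although for $s=4$ the algorithm fails with probability at least $\frac78-o(1)$.

The criterion reveals little more. When supports and signs agree, (2.1) gives
$$J(b^\infty)-J(b_*)=\tfrac12\|X(b^\infty-b_*)\|^2 .$$
The leading term is $\frac1{2n}\sum_u(\zeta_u^+)^2$, whose mean under $P_0$ given $d$ is $\frac1{4n}\sum_{u<v}\min(d_u,d_v)^2$. A more sensitive check is the slack $h-|\gamma_u^\infty|$ on the support. It is zero at the minimizer, and by (4.3) its leading term is $\zeta_u^+/\sqrt n$.

This comparison is only indicative. Our constant $C_0$ is large, so (2.2) does not cover the values $n=200$, $p=10$ of [2]. Our probabilities also average over $X$, which was drawn only once there.

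## 6. CONCLUSIONS

For Gaussian designs satisfying (2.2), and given a LASSO support of size $s$ that contains the true one, STM-CLEAN almost always finds the right support and signs. It finds the right coefficients with probability at most about $2^{1-s}$. So the convergence theorem of [2] cannot be strengthened to convergence to the minimizer, even for typical data.

For a bounded signal and threshold, the exponent in this bound cannot be improved by more than a factor of order $\log s$. We have not determined where between $s$ and $s\log s$ the true order lies, and we have not treated $n$ proportional to $s$.

## 7. REFERENCES

[1] J.A. Högbom, "Aperture synthesis with a non-regular distribution of interferometer baselines," *Astron. Astrophys. Suppl.*, vol. 15, pp. 417–426, 1974.

[2] V. Solo, "A modified CLEAN algorithm does $l_1$-denoising," in *Proc. IEEE ICASSP*, 2008.

[3] R. Tibshirani, "Regression shrinkage and selection via the lasso," *J. Roy. Stat. Soc. B*, vol. 58, pp. 267–288, 1996.

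[4] S. Agmon, "The relaxation method for linear inequalities," *Canad. J. Math.*, vol. 6, pp. 382–392, 1954.

[5] T.S. Motzkin and I.J. Schoenberg, "The relaxation method for linear inequalities," *Canad. J. Math.*, vol. 6, pp. 393–404, 1954.

[6] R.J. Muirhead, *Aspects of Multivariate Statistical Theory*, Wiley, New York, 1982.

[7] J.A. De Loera, J. Haddock and D. Needell, "A sampling Kaczmarz–Motzkin algorithm for linear feasibility," arXiv:1605.01418, 2016.

[8] R.J. Tibshirani, "Dykstra's algorithm, ADMM, and coordinate descent: connections, insights, and extensions," in *Adv. Neural Inf. Process. Syst.*, 2017.

[9] K. Fountoulakis, F. Roosta-Khorasani, J. Shun, X. Cheng and M.W. Mahoney, "Variational perspective on local graph clustering," *Math. Program.*, vol. 174, pp. 553–573, 2019.

[10] B. Efron, T. Hastie, I. Johnstone and R. Tibshirani, "Least angle regression," *Ann. Stat.*, vol. 32, pp. 407–499, 2004.

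[11] T. Hastie, J. Taylor, R. Tibshirani and G. Walther, "Forward stagewise regression and the monotone lasso," *Electron. J. Stat.*, vol. 1, pp. 1–29, 2007.

[12] M. Vogt, "On the differences between L2-boosting and the lasso," arXiv:1812.05421, 2018.

[13] J.M. Klusowski and J.W. Siegel, "Sharp convergence rates for matching pursuit," arXiv:2307.07679, 2023.

[14] K.R. Davidson and S.J. Szarek, "Local operator theory, random matrices and Banach spaces," in *Handbook of the Geometry of Banach Spaces*, vol. 1, North-Holland, 2001.

[15] T. Royen, "A simple proof of the Gaussian correlation conjecture extended to multivariate gamma distributions," *Far East J. Theor. Stat.*, vol. 48, pp. 139–145, 2014.
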